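\documentclass[a4paper,11pt]{article}

\usepackage{fullpage,amsmath,amssymb,amsthm,thmtools,thm-restate,enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem*{remark*}{Remark}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\Cq}[1]{\mathcal{C}^{(#1)}_{\mathrm{qlin}}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Span}{Span}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\renewcommand{\epsilon}{\varepsilon}

\title{A short proof of the rank hierarchy for quantum linear classifiers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A quantum linear classifier labels a state by comparing the expectation value of an observable with a threshold.
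Gyurik, van Vreumingen and Dunjko~\cite{gvd} showed that such classifiers become strictly more expressive on finite sets of examples as the rank of the observable grows.
Their proof reconstructs the observable entry by entry with an approximate tomography protocol.
We give a proof in two paragraphs, based on the fact that an affine function with two zeros vanishes and on the choice of a finite subcover.
It uses pure states only and separates every rank below the dimension of the Hilbert space from all smaller ranks, which is the full range in which the statement is true.
A separate short argument shows that $(2r+1)^2$ explicit examples suffice to force rank $r$, and that at least $r^2/2$ are needed.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

Many proposals for machine learning on near-term quantum computers follow one pattern.
A circuit encodes the input in a quantum state, an observable is measured, and the label is obtained by thresholding its expectation value.
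Havl\'{\i}\v{c}ek et al.~\cite{havlicek} and Schuld and Killoran~\cite{schuld} observed that these models are linear classifiers on the space of Hermitian operators.
To choose among them, one needs to know how restrictions on the observable affect both the risk of overfitting and the ability to fit the training data.

Gyurik, van Vreumingen and Dunjko~\cite{gvd} studied this trade-off for the rank and the Frobenius norm of the observable.
Their main technical result is a \emph{rank hierarchy}~\cite[Proposition~6]{gvd}: raising the rank never makes a finite set of examples harder to classify, and some finite sets cannot be classified until a prescribed rank is reached.
The second assertion is the difficult one, since labels reveal only finitely many signs and the threshold is unknown.
In this paper we prove it without estimating a single entry of the observable.

\paragraph{Our contributions}
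\begin{enumerate}[label=\arabic*.]
\item We give a short proof of the rank hierarchy (Proposition~\ref{prop:rank}, proved in Appendix~\ref{app:rank}). It has two steps.
\begin{enumerate}[label=(\alph*)]
\item Each low-rank classifier strictly disagrees with a fixed target on some pure state, unless its decision function is identically zero.
\item Strict disagreement is an open condition, and the normalized low-rank classifiers form a compact set. Hence finitely many pure states rule out all of them.
\end{enumerate}
On $n$ qubits the proof covers all ranks $r<2^n$. No range is specified in~\cite{gvd}, and we note that the separation is false for $r=2^n$.
\item We show that the smallest set of examples forcing rank $r$ has size $\Theta(r^2)$, uniformly in $n$, and we write down such a set (Proposition~\ref{prop:size}). The proof of the hierarchy does not depend on this.
\end{enumerate}
The introduction of~\cite{gvd} highlights three further results, on the VC dimension, the fat-shattering dimension and the margin.
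These already have short proofs.
We include direct ones for completeness and claim no new method for them.

\paragraph{Related work}
The only earlier proof of the hierarchy known to us is that of~\cite[Appendix~B.1]{gvd}.
It queries the classifier on meshes of amplitudes and phases, in three rounds that control the first row, the diagonal and the remaining entries of a matrix.
It needs an a priori bound on the diagonal and continuity estimates for the points at which the label flips, and it ends with Gershgorin's theorem.
We keep three of its ideas: absorbing the threshold into the observable, choosing a diagonal target with distinct nonzero eigenvalues, and looking at where the label flips along a curve of states.
We also keep its perturbation argument for the easy half of the hierarchy.
The meshes, the estimates and Gershgorin's theorem are no longer needed.

Step (a) is a version of the classical fact that an indefinite quadratic form is determined up to a scalar by its null cone.
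This is familiar from special relativity; see Elton~\cite{elton} for two proofs, and P\'olik and Terlaky~\cite{polik} for the related S-lemma.
We prove the version we use.
Step (b) is a standard use of compactness, and our contribution is the observation that these two steps suffice.
The lower bound on the number of examples adapts the rank reduction argument of Barvinok~\cite{barvinok} and Pataki~\cite{pataki}.
A different hierarchy of observables, graded by the type of channel that precedes a fixed readout, was recently studied by Bashir et al.~\cite{bashir}.
It concerns expectation values rather than their signs on a finite set.

\paragraph{Organization}
Section~\ref{sec:background} fixes the model and the notation.
Section~\ref{subsec:rank} states the hierarchy and the lemma behind it, Section~\ref{subsec:size} treats the number of examples, and Section~\ref{subsec:other} states the three further results.
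Their proofs are in Appendices~\ref{app:rank}, \ref{app:size} and~\ref{app:other}, respectively.

\section{Background and notation}
\label{sec:background}

\subsection{Quantum linear classifiers}

Let $N=2^n$, and let $e_0,\dots,e_{N-1}$ be the computational basis of $\C^N$.
An \emph{observable} is a Hermitian $N\times N$ matrix $\cO$.
Together with a threshold $d\in\R$ it defines the \emph{quantum linear classifier}
\[
c_{\cO,d}(\rho)=\sign\big(\Tr[\cO\rho]-d\big)
\]
on density matrices $\rho$, where $\sign(0)=+1$ as in~\cite{gvd}.
We write
\[
\Cq{r}=\big\{c_{\cO,d}\ \big|\ \rank\cO=r,\ d\in\R\big\}.
\]
An \emph{example} is a density matrix with a label in $\{-1,+1\}$.
A classifier is \emph{correct} on a set of examples if it reproduces all their labels.

\subsection{Effective observables: quadratic forms and eigenvalues}

For a Hermitian matrix $A$ and any vector $v$, put $A[v]=v^\dagger Av$.
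For real $s$ we have
\begin{equation}
\label{eq:line}
A[v+se]=A[v]+2s\re(e^\dagger Av)+s^2A[e].
\end{equation}
We call $A$ \emph{indefinite} if $A[v]$ takes both positive and negative values.

A nonzero vector $v$ will stand for the pure state $vv^\dagger/\|v\|^2$.
The classifier $c_{\cO,d}$ gives it the label $\sign(A[v])$, where $A=\cO-dI$ is the \emph{effective observable}.
The rank of $\cO$ remains visible in $A$, since $-d$ is an eigenvalue of $A$ with multiplicity $N-\rank\cO$.

Finally, the ordered eigenvalues $\lambda_1(A)\le\lambda_2(A)\le\cdots$ of a Hermitian matrix are continuous in $A$.
In Appendix~\ref{app:size} we use the quantitative form of this fact, Weyl's inequality~\cite[Corollary~III.2.6]{bhatia}:
\begin{equation}
\label{eq:weyl}
|\lambda_j(A)-\lambda_j(B)|\le\|A-B\|_{\mathrm{op}}\le\|A-B\|_F ,
\end{equation}
where $\|\cdot\|_F$ is the Frobenius norm.

\section{The rank hierarchy for quantum linear classifiers}
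\label{sec:results}

\subsection{Expressivity of quantum linear classifiers: the rank of the observable}
\label{subsec:rank}

The following is \cite[Proposition~6]{gvd}, with the range of ranks made explicit.

\begin{restatable}{proposition}{rankhierarchy}
\label{prop:rank}
Quantum linear classifiers on $n$ qubits have the following properties.
\begin{enumerate}[label=(\roman*)]
\item Let $0\le k<r\le 2^n$. If a classifier in $\Cq{k}$ is correct on a finite set of examples, then so is a classifier in $\Cq{r}$.
\item Let $1\le r<2^n$. There is a finite set $\cD$ of labeled pure states on which a classifier in $\Cq{r}$ is correct, and on which no classifier in $\Cq{k}$ with $k<r$ is correct.
\end{enumerate}
\end{restatable}

\begin{remark*}
Part (ii) fails for $r=2^n$, even if mixed states are allowed.
Indeed, if $\lambda$ is an eigenvalue of $\cO$, then $c_{\cO,d}=c_{\cO-\lambda I,\,d-\lambda}$ and $\rank(\cO-\lambda I)<2^n$.
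\end{remark*}

To prove (ii) we first let the example depend on the classifier that it has to rule out.
A low-rank classifier has an effective observable with a large eigenspace, so it is not proportional to a target $T$ whose eigenspaces are all smaller.
The next lemma then supplies the example, and compactness removes the dependence on the classifier.

\begin{restatable}{lemma}{signlemma}
\label{lem:sign}
Let $A$ and $T$ be Hermitian, with $T$ indefinite.
If $A[v]\,T[v]\ge0$ for all $v$, then $A$ is a real multiple of $T$.
\end{restatable}

Appendix~\ref{app:rank} contains the complete proofs of the lemma and the proposition.

\subsection{Expressivity of quantum linear classifiers: the number of examples}
\label{subsec:size}

Neither the compactness argument nor the proof in~\cite{gvd}, whose mesh widths are left unspecified, states a bound on the size of $\cD$.
One can be obtained by running the proof of Lemma~\ref{lem:sign} on $r(r+1)$ fixed lines, with an example on either side of each sign change.
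A dimension count shows that the result is optimal up to a constant factor.
Both arguments are given in Appendix~\ref{app:size}.

\begin{restatable}{proposition}{sizeprop}
\label{prop:size}
Let $1\le r<2^n$.
\begin{enumerate}[label=(\roman*)]
\item In Proposition~\ref{prop:rank}(ii) one can take $\cD$ to be an explicit set of $(2r+1)^2$ pure states, each a superposition of at most three basis states.
\item If some quantum linear classifier is correct on a set of $m$ examples, pure or mixed, but none of rank less than $r$ is, then $m\ge r^2/2$.
\end{enumerate}
\end{restatable}

\subsection{Complexity of quantum linear classifiers: dimensions and margins}
\label{subsec:other}

We finish with the other three results highlighted in~\cite{gvd}, namely its Propositions~3, 5 and~8.
The \emph{VC dimension} of a family of classifiers is the largest number of states on which it realizes every labeling.
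The \emph{fat-shattering dimension} at scale $\gamma>0$ of a family of real functions is the largest $m$ for which there are states $\rho_1,\dots,\rho_m$ and reals $s_1,\dots,s_m$ such that, for each $y\in\{-1,+1\}^m$, some member $f_y$ satisfies $y_j(f_y(\rho_j)-s_j)\ge\gamma$ for all $j$.
A classifier $c_{\cO,d}$ \emph{achieves margin} $\gamma$ if $y(\Tr[\cO\rho]-d)\ge\gamma$ for every example $(\rho,y)$.

\begin{restatable}{proposition}{otherprop}
\label{prop:other}
Let $\mathbb{O}$ be a family of $n$-qubit observables, and let $\eta>0$.
\begin{enumerate}[label=(\roman*)]
\item If $V$ is the sum of the images of the members of $\mathbb{O}$, then $\{c_{\cO,d}\mid\cO\in\mathbb{O},\,d\in\R\}$ has VC dimension at most $\dim\Span(\mathbb{O})+1\le(\dim V)^2+1$.
\item If $\|\cO\|_F\le\eta$ for all $\cO\in\mathbb{O}$, then $\{\rho\mapsto\Tr[\cO\rho]-d\mid\cO\in\mathbb{O},\,d\in\R\}$ has fat-shattering dimension at most $\eta^2/\gamma^2+1$ at scale $\gamma$.
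\item For each $m\ge2$ there are $m$ labeled pure states on which margin $\eta/\sqrt m$ is achieved with an observable of Frobenius norm $\eta$, but with no observable of smaller norm.
\end{enumerate}
\end{restatable}

\begin{remark*}
On a single state the threshold alone achieves any margin.
This is why (ii) has an additive constant and (iii) excludes $m=1$.
A feature map only restricts the available states, so (i) and (ii) hold for every feature map.
\end{remark*}

\begin{thebibliography}{99}

\bibitem{gvd}
C.~Gyurik, D.~van Vreumingen and V.~Dunjko.
Structural risk minimization for quantum linear classifiers.
\emph{Quantum} 7, 893 (2023). arXiv:2105.05566.

\bibitem{havlicek}
V.~Havl\'{\i}\v{c}ek, A.~D. C\'orcoles, K.~Temme, A.~W. Harrow, A.~Kandala, J.~M. Chow and J.~M. Gambetta.
Supervised learning with quantum-enhanced feature spaces.
\emph{Nature} 567, 209--212 (2019).

\bibitem{schuld}
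M.~Schuld and N.~Killoran.
Quantum machine learning in feature Hilbert spaces.
\emph{Physical Review Letters} 122, 040504 (2019).

\bibitem{elton}
J.~H. Elton.
Indefinite quadratic forms and the invariance of the interval in special relativity.
\emph{American Mathematical Monthly} 117, 540--547 (2010). arXiv:0904.3913.

\bibitem{polik}
I.~P\'olik and T.~Terlaky.
A survey of the S-lemma.
\emph{SIAM Review} 49, 371--418 (2007).

\bibitem{barvinok}
A.~I. Barvinok.
Problems of distance geometry and convex properties of quadratic maps.
\emph{Discrete \& Computational Geometry} 13, 189--202 (1995).

\bibitem{pataki}
G.~Pataki.
On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues.
\emph{Mathematics of Operations Research} 23, 339--358 (1998).

\bibitem{bashir}
I.~Bashir, Y.~Wang, M.~Huang, K.~Li and Q.~Qin.
Observable-level expressivity in fixed-readout quantum neural networks.
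arXiv:2611.30175 (2026).

\bibitem{bhatia}
R.~Bhatia.
\emph{Matrix Analysis}.
Springer (1997).

\bibitem{dudley}
R.~M. Dudley.
Central limit theorems for empirical measures.
\emph{Annals of Probability} 6, 899--929 (1978).

\bibitem{bartlett}
P.~Bartlett and J.~Shawe-Taylor.
Generalization performance of support vector machines and other pattern classifiers.
In \emph{Advances in Kernel Methods: Support Vector Learning}, 43--54. MIT Press (1999).

\end{thebibliography}

\appendix

\section{Proofs of Section~\ref{subsec:rank}}
\label{app:rank}

\subsection{Proof of Lemma~\ref{lem:sign}}

\signlemma*
\begin{proof}
Fix $e$ with $T[e]<0$, and choose $c\in\R$ so that $E=A-cT$ satisfies $E[e]=0$.
Take any $v$ with $T[v]>0$.
The real quadratic $s\mapsto T[v+se]$ is positive at $0$ and has a negative leading coefficient, so it changes sign at two points.
By hypothesis $A[v+se]$ is nonnegative between these points and nonpositive outside them, so it vanishes at both.
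Hence $E[v+se]$ has two zeros.
It is affine in $s$ because $E[e]=0$, and therefore $E[v]=0$.
Thus the real polynomial $v\mapsto E[v]$ on $\C^N\simeq\R^{2N}$ vanishes on the nonempty open set $\{v\mid T[v]>0\}$.
It then vanishes everywhere, and $E=0$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:rank}}

\rankhierarchy*
\begin{proof}
\emph{(i):}
This is the argument of~\cite{gvd}.
Let $c_{\cO,d}\in\Cq{k}$ be correct, and let $P$ be the orthogonal projector onto an $(r-k)$-dimensional subspace of $\ker\cO$.
For $t>0$ the observable $\cO+tP$ has rank $r$, and its expectation values exceed those of $\cO$ by amounts in $[0,t]$.
Positive examples stay positive, and for small $t$ the finitely many negative examples stay negative.

\medskip
\emph{(ii):}
Let $\cO_*=\diag(1,2,\dots,r,0,\dots,0)$, which has rank $r$.
The matrix $T=\cO_*-\frac12I$ is indefinite, and all its eigenvalues have multiplicity at most $N-r$.
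So no multiple of $T$ lies in
\[
K=\big\{A\text{ Hermitian}\ \big|\ \|A\|_F=1,\ A\text{ has an eigenvalue of multiplicity greater than }N-r\big\}.
\]
By Lemma~\ref{lem:sign}, the open sets $\{A\mid A[v]\,T[v]<0\}$ with $v\ne0$ cover $K$.
Since the ordered eigenvalues are continuous, $K$ is compact, so the sets belonging to finitely many vectors $v_1,\dots,v_m$ cover it.
Let $\cD$ consist of $e_0,e_{N-1},v_1,\dots,v_m$, labeled by $c_{\cO_*,1/2}\in\Cq{r}$.

Suppose that $c_{\cO,d}$ is correct on $\cD$ and $\rank\cO<r$.
Then $A=\cO-dI$ is nonzero, because $e_0$ and $e_{N-1}$ have different labels, and its eigenvalue $-d$ has multiplicity greater than $N-r$.
Hence $A/\|A\|_F\in K$, so $A[v_j]\,T[v_j]<0$ for some $j$.
This means that $v_j$ is misclassified, a contradiction.
\end{proof}

\section{Proofs of Section~\ref{subsec:size}}
\label{app:size}

\sizeprop*
\begin{proof}
\emph{(i):}
All examples will lie in $\Span\{e_0,\dots,e_r\}$.
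On this space let $T=\diag(-1,1,3,\dots,2r-1)$.
Put $\epsilon=1/(3r+3)$ and
\[
U=\{e_j,\ ie_j\mid 1\le j\le r\}\ \cup\ \{e_j+e_k,\ e_j+ie_k\mid 1\le j<k\le r\}.
\]
Each $u\in U$ has $T[u]\ge1$, so we may set $a_u=\sqrt{T[u]-\epsilon}$ and $b_u=\sqrt{T[u]+\epsilon}\ge1$.
The set $\cD$ consists of
\[
u\pm a_ue_0\ \text{ with label }+1,
\qquad
u\pm b_ue_0\ \text{ and }\ e_0\ \text{ with label }-1
\qquad(u\in U).
\]
It has $4r(r+1)+1=(2r+1)^2$ elements.
We have $T[u\pm a_ue_0]=\epsilon$ and $T[u\pm b_ue_0]=-\epsilon$.
So the rank-$r$ observable $\diag(0,2,4,\dots,2r,0,\dots,0)$ with threshold $1$ is correct on $\cD$.

Now let $c_{\cO,d}$ be any correct classifier, and let $A$ be the block of $\cO-dI$ with indices $0,\dots,r$.
Since $A[e_0]<0$, we can rescale $(\cO,d)$ by a positive factor so that $A[e_0]=-1$.
Then $E=A-T$ has $E_{00}=0$.
Writing $x_u=\re(e_0^\dagger Eu)$ and using~\eqref{eq:line}, the labels give
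\[
E[u]\pm2a_ux_u\ge-\epsilon,
\qquad
E[u]\pm2b_ux_u<\epsilon .
\]
Averaging over the signs yields $|E[u]|\le\epsilon$, and then the second pair of inequalities yields $|x_u|\le\epsilon$.
Taking $u=e_j$ and $u=ie_j$ shows that $|E_{jj}|$, $|\re E_{0j}|$ and $|\im E_{0j}|$ are at most $\epsilon$.
For $1\le j<k\le r$, the identities
\[
E[e_j+e_k]=E_{jj}+E_{kk}+2\re E_{jk},
\qquad
E[e_j+ie_k]=E_{jj}+E_{kk}-2\im E_{jk}
\]
show that $|\re E_{jk}|$ and $|\im E_{jk}|$ are at most $3\epsilon/2$.
All entries of $E$ thus have modulus less than $3\epsilon$, and $\|E\|_F<3\epsilon(r+1)=1$.

Consecutive eigenvalues of $T$ differ by $2$, so by~\eqref{eq:weyl} the $r+1$ eigenvalues of $A$ are distinct.
Hence $A+dI$ has rank at least $r$.
As it is a submatrix of $\cO$, we get $\rank\cO\ge r$.

\medskip
\emph{(ii):}
We follow the method of~\cite{barvinok,pataki}.
Let $\rho_1,\dots,\rho_m$ be the states, and let $c_{\cO,d}$ be a correct classifier of least rank.
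Write $\cO=\cO_+\oplus\cO_-\oplus0$, with $\cO_+$ positive definite of size $p$ and $\cO_-$ negative definite of size $q$, so that $p+q\ge r$.
The Hermitian matrices $\Delta=\Delta_+\oplus\Delta_-\oplus0$ of the same block shape form a real vector space of dimension $p^2+q^2$.

If $m<p^2+q^2$, some nonzero $\Delta$ in this space has $\Tr[\Delta\rho_j]=0$ for all $j$.
Then $c_{\cO+t\Delta,d}$ is correct for every $t\in\R$.
Say $\Delta_+\ne0$, the other case being symmetric.
The block $\cO_++t\Delta_+$ is positive definite at $t=0$ but not for all real $t$, so it is singular for some $t$.
For this $t$ we have $\rank(\cO+t\Delta)<p+q$, contradicting minimality.
Therefore $m\ge p^2+q^2\ge r^2/2$.
\end{proof}

\section{Proofs of Section~\ref{subsec:other}}
\label{app:other}

\otherprop*
\begin{proof}
\emph{(i):}
This is the usual dimension argument~\cite{dudley}.
For states $\rho_1,\dots,\rho_m$, the vectors $f=(\Tr[\cO\rho_j]-d)_j$ lie in a subspace of $\R^m$ of dimension at most $\dim\Span(\mathbb{O})+1$.
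If $m$ is larger than this, some $a\in\R^m$ with a negative coordinate is orthogonal to all of them.
The labeling $y_j=\sign(a_j)$ is then not realized, because it would give $\sum_ja_jf_j>0$.
For the second inequality, each $\cO\in\mathbb{O}$ maps into $V$ and vanishes on $V^\perp$, and the Hermitian operators on $V$ form a real space of dimension $(\dim V)^2$.

\medskip
\emph{(ii):}
We use the standard random sign argument (see~\cite{bartlett}), pairing the states so that the thresholds cancel.
Suppose $\rho_1,\dots,\rho_{2k}$ are shattered at scale $\gamma$.
Choose $y_2,y_4,\dots,y_{2k}\in\{-1,+1\}$ independently and uniformly, and put $y_{2j-1}=-y_{2j}$ and $S=\sum_jy_j\rho_j$.
The mean of $\|S\|_F^2$ is $\sum_{j=1}^k\|\rho_{2j}-\rho_{2j-1}\|_F^2\le2k$, so we can fix $y$ with $\|S\|_F\le\sqrt{2k}$.
Let $\cO$ and $\cO'$ be the observables of $f_y$ and $f_{-y}$.
Since $\sum_jy_j=0$,
\[
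4k\gamma\le\sum_{j=1}^{2k}y_j\big(f_y(\rho_j)-f_{-y}(\rho_j)\big)=\Tr[(\cO-\cO')S]\le2\eta\sqrt{2k}.
\]
Thus $2k\le\eta^2/\gamma^2$.
A shattered set of odd size is handled by discarding one state.

\medskip
\emph{(iii):}
Work in the qubit spanned by $e_0$ and $e_1$, with $Z=e_0e_0^\dagger-e_1e_1^\dagger$, and put $a=\sqrt{2/m}\le1$.
Let $\rho_\pm$ be the pure states with Bloch vectors $(\sqrt{1-a^2},0,\pm a)$, labeled $\pm1$.
If $m>2$, then $a<1$, and we add $m-2$ other pure states with third Bloch coordinate $a$, labeled $+1$.
The observable $\eta Z/\sqrt2$ has norm $\eta$, and with threshold $0$ it achieves margin $\eta a/\sqrt2=\eta/\sqrt m$.
Conversely, if $c_{\cO,d}$ achieves this margin, then the Cauchy--Schwarz inequality, applied as in~\cite{gvd}, gives
\[
\frac{2\eta}{\sqrt m}\le\Tr[\cO(\rho_+-\rho_-)]=a\Tr[\cO Z]\le\frac{2\|\cO\|_F}{\sqrt m}.
\]
Hence $\|\cO\|_F\ge\eta$.
\end{proof}

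\end{document}
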